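# The size of the Pareto frontier in multistage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many extreme points the Pareto frontier of a multistage stochastic linear program can have. Suppose there are $T$ stages, $n$ state variables, $o\ge2$ objectives and at most $N$ outcomes per stage, and that the stage problems have a fixed, sufficiently large size. Then the maximum is $(\Theta(N))^E$, where
$$E=(n+o-1)\sum_{i=0}^{T-2}n^i+(o-2)\sum_{i=0}^{T-3}n^i$$
and the implied constants do not depend on $T$. The upper bound holds on every scenario tree, and the lower bound is attained with stagewise-independent noise. For a fixed number of objectives, the frontier is therefore polynomial in $N^{T-1}$ with one state variable, and can be doubly exponential in $T$ with two. We also find the exact exponent for two objectives under right-hand side uncertainty, and for the number of cuts in a single-objective cost-to-go function.

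**Keywords** multi-objective · parametric linear programming · stochastic dual dynamic programming · stochastic programming

## 1 Introduction

A multi-objective linear program has the form
$$\min_z\ \{Cz : Az\ge g\}, \tag{1}$$
where $C$ has one row for each of $o$ objectives. Its solution is described by a finite list of objective vectors.

**Definition 1** The *upper image* of (1) is $\{Cz:Az\ge g\}+\mathbb R^o_+$. Its vertices are the *extreme points* of the Pareto frontier, and their number is the *size* of the frontier.

Dowson, Morton and Downward [4] extend stochastic dual dynamic programming [14] to compute the frontier when (1) is a multistage stochastic program with two objectives. Their algorithm steps through the scalarizing weights at which an optimal basis changes, and their convergence argument uses the fact that there are finitely many. They observe in experiments that these weights can be very close together, and they also offer a heuristic. Whether an exact method can be efficient depends on a quantity they do not estimate: the size of the frontier. The corresponding question for one objective concerns the number of cuts, whose finiteness underlies the classical convergence proofs [15, 17].

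General bi-objective linear programs can have exponentially large frontiers [1, 12]; see [13] for a survey. For a stochastic program, counting the bases of the deterministic equivalent gives a bound that is exponential in the number of scenarios. This ignores the fact that stages communicate through a few state variables.

More is known for two stages. Birge and Louveaux [2] bound the number of facets of a recourse function. Rörig, Witte and Ziegler [16] prove that a central planar section of a $d$-dimensional zonotope with $N$ zones has $\Theta(N^{d-1})$ vertices in the worst case. This is the closest earlier result, and it is the geometric counterpart of the case $T=2$ of our Theorem 2. For more stages, Forcier, Gaubert and Leclère [7] show that cost-to-go functions are affine on the cells of a complex that does not depend on the costs. The iteration bounds in [8, 9, 20] concern one objective and a prescribed accuracy. We know of no earlier matching bounds for the frontier of a multistage program.

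We make three contributions, each for stage problems of fixed, sufficiently large size:

- i) the exact exponent of the worst-case frontier, for every horizon, state dimension and number of objectives;
- ii) the exact exponent for two objectives when only right-hand sides are random, as in hydro-thermal scheduling; and
- iii) the exact exponent for the number of cuts in a single-objective cost-to-go function.

Our counting method also answers a question of Eppstein [6] about polytopes built from Minkowski sums and convex hulls.

Section 2 states the results and develops the counting method. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 gives consequences.

## 2 Preliminaries

### 2.1 Multistage stochastic programs

Put $k=o-1$, and regard the simplex $\Delta$ of weights $\lambda$ as a subset of $\mathbb R^k$. The weighted-sum problem in stage $t$ is
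$$\begin{aligned}V_t(x_{t-1},\lambda,\omega)=\min_{x_t,u_t}\ &\lambda^\top C_t(\omega)(x_t,u_t)+Q_{t+1}(x_t,\lambda)\\ \text{s.t. }&D_t(\omega)x_{t-1}+W_t(\omega)(x_t,u_t)\ge g_t(\omega),\end{aligned}\tag{2}$$
where $Q_t(x,\lambda)=\mathbb E_\omega[V_t(x,\lambda,\omega)]$ and $Q_{T+1}=0$. The first stage is deterministic and has no incoming state. Every later stage has at most $N$ outcomes, each of positive probability.

The state $x_t$ lies in $\mathbb R^n$, with $n\ge1$. Each stage has at most $m$ controls $u_t$ and at most $m$ inequalities, which we call *rows*. The frontier is that of the deterministic equivalent. Formulation (2) has stagewise-independent noise. On a *general tree*, each node has its own data, and each node before stage $T$ has between $1$ and $N$ children.

Throughout, $T\ge2$, and $\kappa$ denotes a constant that depends only on $n$, $o$ and $m$ and may change between occurrences. Define
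$$a_0=0,\qquad a_s=1+n+\dots+n^{s-1},\qquad a=a_{T-1},\qquad a'=a_{T-2}.$$
Thus $a_{s+1}=1+na_s=a_s+n^s$.

**Theorem 1** *Let $o\ge2$ and $E=(n+o-1)a+(o-2)a'$.*

*i) On a general tree, the frontier has size at most $(\kappa N)^E$.*

*ii) If $m\ge6n+5$ and $N\ge5no$, then some stagewise-independent instance with complete recourse has a frontier of size at least $\lfloor N/(5no)\rfloor^E$.*

**Theorem 2** *Let $o=2$, and suppose that only $g_t$ is random in (2). Then the frontier has size at most $(\kappa N)^{(n+1)a-1}$. If $N\ge10n$, then some such instance, with complete recourse and $m=O(n^2)$, has a frontier of size at least $\lfloor N/(10n)\rfloor^{(n+1)a-1}$.*

**Theorem 3** *Let $o=1$, and suppose that $Q_2$ is finite somewhere. On a general tree, $Q_2$ equals a maximum of at most $(\kappa N)^{na}$ affine functions on its domain. If $m\ge6n+5$ and $N\ge10n$, then some stagewise-independent instance with complete recourse needs at least $\lfloor N/(10n)\rfloor^{na}$ of them.*

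The upper bounds need no assumption of nondegeneracy or recourse, and they do not depend on the magnitude of the data.

### 2.2 Overlays in weight-space

A *packing* is a finite family of pairwise disjoint, nonempty convex subsets of $\mathbb R^k$, called *cells*. The *overlay* $P_1\wedge\dots\wedge P_r$ consists of the nonempty intersections of one cell from each $P_i$. A *restriction* of a packing replaces each cell by a convex subset and discards empty sets. When we call a packing a *union* of packings, we mean a union of families of cells.

**Lemma 1** *If $r\ge k$, then $|P_1\wedge\dots\wedge P_r|\le\sum_{|I|=k}\big|\bigwedge_{i\in I}P_i\big|$.*

*Proof* Choose a point in each cell of the overlay. Shrink each cell of each $P_i$ to the convex hull of the chosen points that it contains. A cell of the overlay then gives $r$ compact convex sets whose intersection has a lexicographically least point $p$.

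The points lexicographically below $p$ form a convex set that misses this intersection. By Helly's theorem, it misses the intersection of some $k$ of the $r$ sets. Hence $p$ is determined by a set $I$ of size $k$ and a cell of $\bigwedge_{i\in I}P_i$. By disjointness, $p$ determines the original cell. $\square$

This use of least points is familiar from the fractional Helly theorem [10, Ch. 8]. Weibel [18] has a related reduction to subfamilies for Minkowski sums. What we need is a version that can be iterated.

For a collection $\mathcal P$ of packings, let $\deg\mathcal P$ be the least $d$ such that $|P_1\wedge\dots\wedge P_k|\le d^k$ for all $P_1,\dots,P_k\in\mathcal P$, repetitions allowed.

**Lemma 2** *Suppose that each packing in $\mathcal Q$ is either (a) a restriction of an overlay of at most $r$ members of $\mathcal P$, or (b) a union of at most $r$ restrictions of members of $\mathcal P$. Then $\deg\mathcal Q\le kr\deg\mathcal P$.*

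*Proof* Take $k$ members of $\mathcal Q$. Replace each member of type (a) by its factors, which cannot decrease the size of the overlay. Give these factors weight $1$, and give each member of type (b) weight $r$. The total weight is at most $kr$.

By expanding the unions, any $k$-tuple from this list has an overlay of size at most $(\deg\mathcal P)^k$ times the product of its weights. Sum over all ordered $k$-tuples, with repetitions, and apply Lemma 1. $\square$

Cutting every cell of a packing into at most $r$ convex pieces is a case of (b).

## 3 Upper bounds

We work with the deterministic equivalent on a general tree. Node $v$ has a state $x_v$, a vector $u_v$ of $q_v$ controls, and rows that involve only these variables and the state of its parent. A node in stage $t$ has *height* $T-t$. The weighted objective vector $c(\lambda)$, which includes the probabilities, is affine in $\lambda$.

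### 3.1 General position

Suppose that the frontier has $F\ge1$ extreme points. For each one, choose a closed ball in the interior of $\Delta$ on which it is the unique minimizer over the upper image.

At every node, add bounds on its variables and on its incoming state, large enough to retain a preimage of each extreme point. Each node now has at most $\kappa$ rows. Next, slightly decrease the right-hand sides, and add one small vector to all the objectives. By avoiding finitely many hyperplanes, we obtain two properties.

- (G1) No linearly dependent set of rows is tight at a common point, feasible or not.
- (G2) For every nonsingular square submatrix $B$, with corresponding costs $c_B(\lambda)$, no entry of $B^{-\top}c_B(\lambda)$ is identically zero.

Call $\lambda$ *regular* if none of the entries in (G2) vanishes at $\lambda$. Regular weights are dense. If the perturbation is small, then by compactness the optimal objective vectors on each chosen ball stay close to its extreme point. It is therefore enough to bound the number of optimal bases at regular weights.

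We use two kinds of *subproblem*, each over the variables of the subtree at $v$.

- $LP(v,\xi,J)$ fixes the incoming state at $\xi$ and makes a set $J$ of rows of $v$ equalities. We omit $J$ when it is empty.
- The *free problem* $LP^\circ(v,J)$ is defined when $v$ is neither the root nor a leaf, and $J$ consists of $q_v$ rows of $v$ whose coefficients on $u_v$ form a nonsingular matrix. It makes $J$ equalities, deletes the other rows of $v$, and sets $\xi=0$.

Changing $\xi$ in a free problem would only translate $u_v$, and so would not change its optimal bases. All subproblems have bounded feasible regions. In a free problem, the rows of the children bound $x_v$.

A subproblem is *admissible* if it is feasible and satisfies (G1), with its rows regarded as vectors on its own variables. The tight rows at each vertex then form a basis. The optimal multipliers are unique for every $\lambda$, and the optimal vertex is unique for regular $\lambda$.

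The whole problem is admissible. So is every free problem: a dependence among its rows cannot use $J$, because of the columns of $u_v$, and so it is a dependence in the whole problem.

### 3.2 The core of a basis

Fix a vertex of an admissible subproblem at $v$. For each node $w$, let $r_w$ be the number of tight rows in the subtree at $w$, minus the number of variables in that subtree. Those variables occur in no other rows, so $r_w\ge0$. Also $r_v=0$.

The *core* consists of $v$, the nodes reached from $v$ by descending through nodes with $r_w>0$, and the tight rows of all these nodes. A node outside the core whose parent is in the core is *hanging*. This is a block-triangular decomposition in the spirit of [5].

**Lemma 3** *Let $v$ have height $s$.*

*i) The rows of the core form a nonsingular system in the variables of its nodes. They determine the incoming state $\xi_h$ of each hanging node $h$, and $LP(h,\xi_h)$ is admissible.*

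*ii) The core has at most $na_s$ nodes besides $v$. If more than $q_v$ rows of $v$ are tight, it has at most $n^s-1$.*

*Proof* Every hanging node has $r_h=0$. The basis is therefore block triangular, with square diagonal blocks for the core and for each hanging subtree. This proves nonsingularity. The given vertex shows that $LP(h,\xi_h)$ is feasible.

Suppose that a dependent set of rows of $LP(h,\xi_h)$ is tight at some point. A nontrivial combination of these rows involves only the state of the parent of $h$, so it lies in the span of the core rows. Adding the core rows gives a dependent set that is tight at a common point of the subproblem at $v$. This contradicts admissibility.

For ii), the tight rows strictly below $w$ are independent, and they involve only $x_w$ and the variables strictly below $w$. Thus $\sum_c r_c\le n$, where $c$ ranges over the children of $w$. Each node therefore has at most $n$ children in the core. If more than $q_v$ rows of $v$ are tight, then $r_v=0$ gives $\sum_c r_c\le n-1$ at $v$. Finally, $(n-1)a_s=n^s-1$. $\square$

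At most $(4N)^i$ subtrees rooted at $v$ have $i$ edges. Consequently, the number of cores with at most $j$ nodes besides $v$ is at most
$$\kappa^{j+1}N^j. \tag{3}$$

Let $K$ be the core of some vertex. Given $\lambda$, insert the optimal multipliers of its hanging problems into the dual equations for the variables of $K$. By Lemma 3, there is a unique way to satisfy these equations using multipliers on the rows of $K$. Let $\Lambda_K$ be the set of weights for which those multipliers are positive on all inequality rows of $K$.

**Lemma 4** *If $\lambda\in\Lambda_K$, then these multipliers are optimal and every optimal vertex has core $K$. The sets $\Lambda_K$ are disjoint and cover the regular weights.*

*Proof* Combine the values determined by $K$ with optimal solutions of its hanging problems. This point is feasible, and the multipliers certify that it is optimal. By complementary slackness, every optimal vertex has the same values on the nodes of $K$, and hence the same tight rows there.

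At such a vertex, the numbers $r_h$ for the nodes hanging from $K$ are nonnegative and sum to zero. They all vanish, so the core is $K$. This also gives disjointness.

At a regular weight, the optimal primal and dual solutions restrict to optimal solutions of the hanging problems, and the basic multipliers are nonzero. The weight thus lies in $\Lambda_K$ for its own core. $\square$

### 3.3 Tilings

A *tiling* is a packing in $\Delta$ that covers all regular weights. An overlay of no tilings is the trivial tiling $\{\Delta\}$.

By induction on height, we construct a *core tiling* for each admissible subproblem, and a *price tiling* for each admissible $LP(v,\xi)$ with $v$ not the root. On every cell of either, the optimal multipliers of the rows of $v$ will be affine in $\lambda$.

**Core tilings.** For a core $K$, overlay the price tilings of its hanging problems. The multipliers that define $\Lambda_K$ are affine on each resulting cell. Intersecting the cells with $\Lambda_K$ therefore gives a restriction $P_K$ of this overlay. By Lemma 4, the union of the $P_K$ is a tiling with the required property.

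Using core tilings at every level would overcount. When exactly $q_v$ rows of $v$ are tight, their multipliers can be read from the costs of the controls, whatever happens below $v$. Price tilings exploit this, and use only the smaller cores in Lemma 3. As in Megiddo's algorithm [11], we decide whether a row matters by optimizing on its hyperplane.

**Price tilings.** Write $q=q_v$. Whenever $LP(v,\xi,J)$ is feasible, it is admissible, and we let $\mu^J(\lambda)$ be its optimal multipliers on the rows of $v$. If $|J|=q$ and $J$ is nonsingular on $u_v$, let $\nu^J(\lambda)$ be the solution, supported on $J$, of the dual equations for $u_v$. It is affine in $\lambda$.

Overlay the core tilings of all feasible $LP(v,\xi,J)$ with $|J|=q+1$. Then cut each cell according to the signs of the entries of these $\mu^J$ and of all the $\nu^J$. The result is the price tiling. It comes from at most $\kappa$ core tilings, and each cell of their overlay is cut into at most $\kappa$ convex pieces.

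**Lemma 5** *Let $Z$ be a cell of the price tiling. If $|J|\le q+1$ and $LP(v,\xi,J)$ is feasible, then there is a set $J'\supseteq J$ for which one of the following holds throughout $Z$:*

*a) $|J'|=q+1$, and the optimal primal and dual solutions of $LP(v,\xi,J')$ are optimal for $LP(v,\xi,J)$;*

*b) $|J'|=q$, and $LP(v,\xi,J)$ has an optimal vertex whose tight rows at $v$ are exactly $J'$.*

*In particular, $\mu^J$ is affine on $Z$ and its entries have constant signs there.*

*Proof* The last statement follows from the first, since $\mu^J=\mu^{J'}$ in case a) and $\mu^J=\nu^{J'}$ in case b). We use downward induction on $|J|$. If $|J|=q+1$, take $J'=J$.

Let $|J|\le q$. For every row $i\notin J$ of $v$ with $LP(v,\xi,J\cup\{i\})$ feasible, the sign of $\mu_i^{J\cup\{i\}}$ is constant on $Z$. If one of these multipliers is nonnegative, then the optimal solutions for $J\cup\{i\}$ are optimal for $J$, and we use the same $J'$.

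Otherwise, no row $i\notin J$ of $v$ is tight at an optimal solution for $J$. If it were, the optimal multipliers would also be optimal for $J\cup\{i\}$, with a nonnegative $i$-th entry. A vertex needs at least $q$ tight rows at $v$, so $|J|=q$ and b) holds with $J'=J$. $\square$

Taking $J=\emptyset$ completes the inductive construction. The information that price tilings discard is recovered from the free problems.

**Lemma 6** *Overlay the core tilings of the whole problem and of all the free problems. Two regular weights in the same cell have the same optimal basis in the whole problem.*

*Proof* Fix two such weights. We show by induction on height that, whenever they share a cell of the core tiling or price tiling of a subproblem, they have the same optimal basis in it.

For a core tiling, they have the same core and share a cell of each hanging price tiling, so the induction hypothesis applies. This covers, in particular, all free problems of the current height.

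For a price tiling, apply Lemma 5 with $J=\emptyset$. Case a) reduces to a core tiling of the same height. In case b), $v$ is not a leaf, because $n\ge1$. The optimal basis is then also optimal for $LP^\circ(v,J')$, which has just been treated. $\square$

### 3.4 Counting

*Proof of Theorem 1 i)* Fix a sufficiently large constant $\kappa_0$. Put $b_s=n^s$ for $s<T-2$, and $b_{T-2}=a$. Let $\mathcal P_0$ contain only the trivial tiling. For $s=0,\dots,T-2$, let $\mathcal P_{s+1}$ contain every packing obtained by the following four steps:

1. form overlays of at most $b_sN$ members of $\mathcal P_s$;
2. form unions of at most $\kappa_0^{n^s}N^{n^s-1}$ restrictions of these;
3. overlay at most $\kappa_0$ of the results;
4. cut each cell into at most $\kappa_0$ convex pieces.

These collections increase with $s$. By Lemma 3 and (3), every price tiling at height $s$ belongs to $\mathcal P_{s+1}$.

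Apply Lemma 2 to each step. Step 1 costs nothing when $s=0$. Since $\sum_s n^s=a$ and $\prod_s b_s\le4^a$, we obtain
$$N\deg\mathcal P_{T-1}\le(\kappa N)^a. \tag{4}$$

We now divide the tilings in Lemma 6 into *blocks*.

For the whole problem, each $P_K$ is a block. It is a restriction of an overlay of at most $(1+na)N$ members of $\mathcal P_{T-1}$. By (3), the number of these blocks is
$$B_0\le(\kappa N)^{na}.$$

For a free problem, each core has at most $a$ nodes, and the hanging price tilings lie in $\mathcal P_{T-2}$. A union of at most $N^{n^{T-2}-1}$ of its packings $P_K$ therefore lies in $\mathcal P_{T-1}$. Group its packings into blocks of $N^{n^{T-2}}$, the last possibly smaller. Each such block is a union of at most $N$ members of $\mathcal P_{T-1}$.

At height $s$ there are at most $\kappa N^{T-1-s}$ free problems. Add $k$ trivial tilings to the tilings of the free problems, each as one block. The total number of their blocks is
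$$B_1\le k+\sum_{s=1}^{T-2}\kappa N^{T-1-s}\big(1+\kappa^aN^{na_s-n^{T-2}}\big)\le\kappa^aN^{a'}.$$
Here we used $T-1-s\le a'$, together with $T-1-s+na_s\le a$ and $a-n^{T-2}=a'$.

By Lemma 2 and (4), the collection of all blocks has degree at most $(\kappa N)^a$. Apply Lemma 1 to the overlay in Lemma 6, and expand each tiling into its blocks. A set of $k$ tilings contains the tiling of the whole problem at most once. Hence
$$F\le(B_0+B_1)\,B_1^{k-1}(\kappa N)^{ka}\le(\kappa N)^{(n+k)a+(k-1)a'},$$
since $a'\le na$. $\square$

*Proof of the upper bound in Theorem 2* Before perturbation, all leaves have the same matrix and positively proportional costs. Their basic multipliers that are not identically zero have at most $\kappa$ zeros in total. Choose the balls of Section 3.1 to avoid these zeros. Some compact interval without zeros then contains at least $F/\kappa$ of the balls. Use this interval as $\Delta$.

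After a small perturbation, each basic multiplier of a leaf has a constant nonzero sign on $\Delta$. Each admissible leaf problem thus has a single optimal basis on $\Delta$, and the trivial tiling can serve as its price tiling.

We may therefore take $\mathcal P_1=\mathcal P_0$. If $T\ge3$, step 1 now costs nothing at $s=1$ either. If $T=2$, each block has at most one cell. In both cases the bound loses a factor $N$, at the cost of increasing $\kappa$. $\square$

*Proof of the upper bound in Theorem 3* No perturbation is needed here. Each child $v$ of the root contributes to $Q_2(x)$ a function
$$\max\{\mu^\top(g-Dx):A^\top\mu=c,\ \mu\ge0\},$$
where $A$ is the matrix of its subtree. A dual vertex is optimal exactly when no incident edge improves the objective. Edge directions are *circuits*, that is, nonzero vectors $d\in\ker A^\top$ of minimal support. On the domain of $Q_2$, the signs of $d^\top(g-Dx)$, over all circuits of all children, therefore determine a valid cut that is tight at $x$.

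Only circuits that use a row of $v$ give functions depending on $x$. Suppose that such a circuit meets the subtrees of $n+1$ children of some node $w$. Its restrictions to these subtrees are mapped by $A^\top$ to vectors supported on $x_w$. A nontrivial combination of the restrictions thus lies in $\ker A^\top$ and avoids the rows of $v$. This contradicts minimality.

Each relevant circuit is therefore supported on a subtree rooted at $v$ with at most $a$ nodes. A circuit is determined up to scale by its support. The count behind (3) gives at most $H=(\kappa N)^a$ hyperplanes over all children $v$. They have at most $(2H+1)^n$ sign patterns in $\mathbb R^n$. $\square$

## 4 Lower bounds

Let $\eta_j=k\lambda_j$ for $j=1,\dots,k$, and restrict attention to $\eta\in[0,1]^k$. Any cost vector that is affine in $\eta$ is a weighted sum of $o$ fixed cost vectors. We write $f\simeq g$ when $f-g$ depends only on the weights.

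The construction passes two kinds of function from stage to stage. For positive integers $M$ and $L$, define on $[0,1]$:

- $\varphi_M$, the piecewise-linear interpolant of $z^2/2$ at the multiples of $1/M$, whose slopes are $(2l-1)/(2M)$ for $l=1,\dots,M$; and
- $\sigma_L(z)=\operatorname{dist}(Lz,2\mathbb Z)$, which traverses $[0,1]$ exactly $L$ times.

Note that $\sigma_M\circ\sigma_L=\sigma_{ML}$. In every minimization below, the arguments of $\varphi$ are constrained to lie in $[0,1]$.

### 4.1 Folding

The first identity below is related to the nested zig-zags of [16] and to Yarotsky's sawtooth approximation of the square [19]. The second is a dual version, in which a price oscillates instead of a decision.

**Lemma 7** *For $z,\theta\in[0,1]$,*
$$\varphi_{2MM'}(z)=\min_y\Big\{\tfrac12\varphi_M\big(z+\tfrac y{2M}\big)+\tfrac12\varphi_M\big(z-\tfrac y{2M}\big)+\frac{\varphi_{M'}(y)-y}{4M^2}\Big\}, \tag{5}$$
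*and, up to a function of $\theta$ alone,*
$$-z\sigma_M(\theta)\simeq2M^2\min_y\Big\{\varphi_M\big(y+\tfrac{1-z}{2M}\big)+\varphi_M\big(y-\tfrac{1-z}{2M}\big)-\tfrac yM-\theta y\Big\}. \tag{6}$$

*Proof* The first two terms in (5) sum to $\varphi_M(z)$ for $0\le y\le\sigma_{2M}(z)$. Beyond that point, their slope in $y$ is at least $1/(4M^2)$. The slopes of the last term lie in $[-1/(4M^2),0]$. Thus $y=\sigma_{2M}(z)$ is optimal. For this $y$,
$$\varphi_M(z)=\frac{z^2}2+\frac{y-y^2/2}{4M^2}.$$
The minimum is therefore $z^2/2$ at each multiple of $1/(2MM')$, and it is affine between consecutive multiples. This proves (5).

For (6), put $\delta=(1-z)/2$ and $S=M\theta$. Let $\Psi(x)=M^2\varphi_M(x/M)-x/2$, which has slope $j$ on $[j,j+1]$. The right-hand side of (6) is twice
$$\min_{\delta\le x\le M-\delta}\ \{\Psi(x+\delta)+\Psi(x-\delta)-Sx\}.$$
There are two cases.

- If $S\in[2j,2j+1]$ with $0\le j\le M-1$, then $x=j+1-\delta$ is optimal. The value is $2\Psi(j+1)-S(j+1)+\delta(S-2j)$.
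- If $S\in[2j-1,2j]$ with $1\le j\le M-1$, then $x=j+\delta$ is optimal. The value is $2\Psi(j)-Sj+\delta(2j-S)$.

These cases cover $[0,M]$, and in both the coefficient of $\delta$ is $\sigma_M(\theta)$. $\square$

An *$(M,L)$-form* is a function of $y\in\mathbb R^n$ and $\lambda$, consisting of a linear function of $y$ plus a positive combination of at most $2n$ terms
$$\varphi_M(\ell(y))\qquad\text{or}\qquad-\ell(y)\,\sigma_L(\eta_j).$$
Here each $\ell$ is affine and nonconstant. The *domain* of the form is the set of $y\in[0,1]^n$ for which every $\ell(y)$ lies in $[0,1]$. It is described by at most $6n$ rows.

Chaining each identity $n-1$ times gives the forms
$$\Gamma_0=\sum_{i=1}^{n-1}\frac1{(2M)^{2i-2}}\Big[\tfrac12\varphi_M\big(y_i+\tfrac{y_{i+1}}{2M}\big)+\tfrac12\varphi_M\big(y_i-\tfrac{y_{i+1}}{2M}\big)-\tfrac{y_{i+1}}{4M^2}\Big]+\frac{\varphi_M(y_n)}{(2M)^{2n-2}}$$
and, for $j=1,\dots,k$,
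$$\Gamma_j=\sum_{i=1}^{n-1}(2M^2)^i\Big[\varphi_M\big(y_{i+1}+\tfrac{1-y_i}{2M}\big)+\varphi_M\big(y_{i+1}-\tfrac{1-y_i}{2M}\big)-\tfrac{y_{i+1}}M\Big]-(2M^2)^{n-1}y_n\sigma_L(\eta_j).$$
Put $M^*=2^{n-1}M^n$ and $L^*=LM^{n-1}$. Minimizing over $y_n,\dots,y_2$ in turn gives, for every $y_1\in[0,1]$,
$$\min_{y_2,\dots,y_n}\Gamma_0=\varphi_{M^*}(y_1),\qquad\min_{y_2,\dots,y_n}\Gamma_j\simeq-y_1\sigma_{L^*}(\eta_j). \tag{7}$$

### 4.2 Adding a stage

Taking an expectation multiplies both indices by a further integer $R\ge1$. For $z\in[0,1]$ and $i=0,\dots,R-1$, let $z_i=z$ if $i$ is even and $z_i=1-z$ if $i$ is odd. Define
$$\begin{aligned}G_{0,i}(z)&=\min\Big\{\varphi_{M^*}(y_1)-\big(1+\tfrac1{2M^*}\big)y_1:\ y_1\in[0,1],\ y_1\le z+\tfrac i{RM^*}\Big\},\\ G_{j,i}(z)&=\min\Big\{\big(\tfrac iR-\sigma_{L^*}(\eta_j)\big)y_1:\ y_1\in[0,1],\ y_1\le z_i\Big\},\qquad j\ge1.\end{aligned}\tag{8}$$
All these functions are $1$-Lipschitz in $z$. They satisfy
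$$\varphi_{RM^*}(z)=\frac1R\sum_{i=0}^{R-1}G_{0,i}(z)+\text{affine}(z),\qquad-z\sigma_{RL^*}(\eta_j)\simeq RG_{j,0}(z)+2R\sum_{i=1}^{R-1}G_{j,i}(z). \tag{9}$$
For the first identity, the slope of $G_{0,i}$ increases by $1/M^*$ at each point $(lR-i)/(RM^*)$ in $(0,1)$, where $l=1,\dots,M^*$. Every interior multiple of $1/(RM^*)$ occurs exactly once. For the second, use $G_{j,i}(z)=-z_i(\sigma_{L^*}(\eta_j)-i/R)_+$ and
$$\sigma_R(\theta)=R\theta+2R\sum_{i=1}^{R-1}(-1)^i(\theta-i/R)_+.$$

Under stagewise independence there is only one cost-to-go function per stage. We therefore store different forms in distant parts of the state space. Say that $Q$ *realizes* a form $\Gamma$ if there are a point $e\in\mathbb R^n$, a scalar $\rho>0$ and an affine vector function $f$ such that, on the domain of $\Gamma$,
$$f(\lambda)^\top y+Q(e+y,\lambda)\simeq\rho\,\Gamma(y,\lambda). \tag{10}$$

**Lemma 8** *Suppose that $Q_{t+1}$ realizes the $(M,L)$-forms $\Gamma_0,\dots,\Gamma_k$. Given at most $2k+1$ $(RM^*,RL^*)$-forms, there is a stage $t$ for which $Q_t$ realizes all of them. It has complete recourse, two controls, at most $6n+5$ rows and at most $2n(2k+1)R$ outcomes.*

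*Proof* Choose a direction along which none of the functions $\ell$ in the given forms is constant. Assign to each given form $\gamma$ a point $e_\gamma$, spacing the points far apart in this direction. Then, for each term of $\gamma$ and each $\gamma'\ne\gamma$, the function $\ell(x-e_\gamma)$ is either at least $1$ or at most $0$ on all of $e_{\gamma'}+[0,1]^n$.

Expand each term of each $\gamma$ by (9), and create one outcome for every resulting $G_{j,i}$. Take $e,\rho,f$ from the realization of $\Gamma_j$, and let $\beta$ be the constant coefficient of $y_1$ in the objective in (8). Writing $x_t=e+y$, the stage problem for this outcome is
$$\begin{aligned}\min_{y,z,p}\ &f(\lambda)^\top y+\rho(\beta y_1+p)+Q_{t+1}(e+y,\lambda)\\ \text{s.t. }&y\in\operatorname{dom}\Gamma_j,\quad z\in[0,1],\quad p\ge|z-\ell(x_{t-1}-e_\gamma)|,\end{aligned}$$
together with the row of (8) that links $y_1$ to $z$. This problem has the stated size and is feasible for every $x_{t-1}$.

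By (7) and (10), its value is, up to a function of $\lambda$,
$$\rho\min_{z\in[0,1]}\{G_{j,i}(z)+|z-\ell|\},\qquad\ell=\ell(x_{t-1}-e_\gamma).$$
By the Lipschitz property, the minimum is $G_{j,i}(\ell)$ if $\ell\in[0,1]$. It is $G_{j,i}(1)+\ell-1$ if $\ell\ge1$, and $G_{j,i}(0)-\ell$ if $\ell\le0$.

Give each outcome a probability proportional to its coefficient in the expansion of $\gamma$, divided by its $\rho$. On $e_\gamma+\operatorname{dom}\gamma$, the outcomes belonging to $\gamma$ then contribute a positive multiple of $\gamma$, up to an affine function of the state and a function of $\lambda$. The other outcomes contribute only terms of these last two kinds. This is (10). $\square$

### 4.3 Counting

*Proof of Theorem 1 ii)* Let $R=\lfloor N/(5no)\rfloor$. In addition to $\Gamma_0,\dots,\Gamma_k$, use the forms
$$\Gamma'_j=\Gamma_0-y_1\sigma_L(\eta_j),\qquad j=1,\dots,k.$$
The function $Q_{T+1}=0$ realizes every $(1,1)$-form, because $\varphi_1(z)=z/2$ and $\sigma_1(z)=z$. By Lemma 8, we can make $Q_{T+1-s}$ realize all $2k+1$ forms with indices $(M_s,L_s)$, where
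$$M_0=L_0=1,\qquad M_{s+1}=2^{n-1}RM_s^n,\qquad L_{s+1}=RL_sM_s^{n-1}.$$
By induction, $M_s,L_s\ge R^{a_s}$.

Use (10) to make the first stage minimize $\Gamma'_1$, with indices $(M,L)=(M_{T-1},L_{T-1})$. By (7), the decision $y_1$ minimizes
$$\varphi_{M^*}(y_1)-y_1\sigma_L(\eta_1)\quad\text{over }[0,1].$$
The minimizer is unique except when $\sigma_L(\eta_1)$ equals one of the $M^*$ slopes of $\varphi_{M^*}$, and there it jumps. Each slope is crossed $L$ times. This gives $M^*L\ge R^{(n+1)a}$ *jump values* of $\eta_1$ in $(0,1)$.

For each $j=2,\dots,k$ and $i=0,\dots,R-1$, add one more outcome to stage 2. It ignores the incoming state and uses $Q_3$ to minimize
$$\Gamma'_j+\frac{i}{2RM^*}\,y_1,$$
now with indices $(M,L)=(M_{T-2},L_{T-2})$. Its decision $y_1$ jumps when
$$\sigma_L(\eta_j)=\frac{2l-1}{2M^*}+\frac i{2RM^*},\qquad l=1,\dots,M^*.$$
These thresholds are distinct and lie in $(0,1)$. Thus $\eta_j$ has $RM^*L\ge R^{1+(n+1)a'}=R^{a+a'}$ jump values.

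After the probabilities are rescaled, the new outcomes only multiply $Q_2$ by a positive constant and add a function of $\lambda$. We rescale the first-stage cost to match. No stage has more than $(2n(2k+1)+k-1)R\le N$ outcomes.

The jump values divide $(0,1)^k$ into at least
$$R^{(n+1)a+(k-1)(a+a')}=R^E$$
open boxes. Choose a weight in each box, and an extreme point that is optimal for it. If two boxes gave the same extreme point, then one policy would be optimal along the whole segment between their weights. That segment crosses a jump value. On the two sides of the crossing, the unique optimal $y_1$ at a node of positive probability is different, which is a contradiction. $\square$

*Proof of the lower bound in Theorem 3* Take $k=1$. In the last application of Lemma 8, make $Q_2$ realize $\sum_{i=1}^n\varphi_M(y_i)$ with $M=M_{T-1}$, and then fix $\lambda$. This function has $M^n\ge R^{na}$ distinct affine pieces. $\square$

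*Proof of the lower bound in Theorem 2* Take $k=1$. The index $i$ enters a cost only in $G_{1,i}$, and we first remove this dependence.

In stage $T$, use $R=1$ in the second identity of (9), so that $L_1=1$. In every earlier stage, $R$ divides $M$. The slope of $\varphi_M$ on $[i/R,\,i/R+1/M]$ is then $i/R+1/(2M)$, and so
$$G_{1,i}(z)\simeq M\min\Big\{\varphi_M(y_1)-\tfrac{y_1}{2M}-y_1\sigma_{L^*}(\eta_1):\ \tfrac iR\le y_1\le\tfrac iR+\tfrac{z_i}M\Big\}.$$
In those stages, use this expression in Lemma 8, carrying the form $M(\Gamma_1+\varphi_M(y_1))$ in place of $\Gamma_1$. It has $2n$ terms. Now $L_s\ge R^{a_s-1}$ for $s\ge1$, which gives at least $R^{(n+1)a-1}$ extreme points.

The outcomes of a stage fall into at most $12n$ types, given by the form, the term and the parity of $i$. Outcomes of one type differ only in their right-hand sides. Build one stage problem with a copy of the variables and rows of every type. Add the row $p\ge0$ to each copy, and let $x_t$ be the sum of the copies of the outgoing state.

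An outcome switches off every type but its own, as follows. It sets the right-hand sides of the rows without $p$ to zero. Since those rows described a nonempty bounded set, this forces their variables to zero. It also relaxes the two rows linking $p$ to $x_{t-1}$, so that $p=0$ is optimal for all reachable incoming states, which form a bounded set. The resulting problem has size $O(n^2)$ and complete recourse, and only its right-hand side is random. $\square$

## 5 Consequences

### 5.1 One state variable or two

Fix $o\ge2$ and $m$, and let $S=N^{T-1}$ be the number of scenarios in a full tree, with $N\ge2$. If $n=1$, then $E=(o-1)(2T-3)+1$. The frontier is then polynomial in $S$, uniformly in the horizon. With two objectives, a fixed horizon and $m\ge11$, its worst-case size is $\Theta(S^2)$.

If $n\ge2$, then $E\ge n^{T-1}$. For $m\ge6n+5$ and any fixed $N\ge10no$, the frontier can have $2^{n^{T-1}}$ extreme points. This exceeds every polynomial in $S$, so some instances have far more extreme points than the deterministic equivalent has variables and rows.

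### 5.2 Exact decomposition methods

Suppose that $K$ saddle cuts make the first-stage approximation of [4] exact for every weight, on one of our bi-objective instances with $F$ extreme points. That approximation has $n+2$ variables and at most $K+6n+3$ rows. Counting its vertices gives
$$K\ge F^{1/(n+2)}-6n-3.$$
For $n\ge2$ and $N\ge20n$, this is doubly exponential in $T$, however the cuts and weights are selected.

The hydro-thermal example in [4] has four reservoirs, 12 stages and 82 inflow outcomes per stage, and so fewer than $2^{70}$ scenarios. Theorem 2 gives an instance with $n=4$, $T=12$, $N=82$ and only right-hand side uncertainty whose frontier has at least $2^{6{,}990{,}504}$ extreme points. This is a worst-case statement, and not a claim about the Brazilian data.

### 5.3 Polytopes defined by formulas

Consider a polytope built from $s$ points by a formula whose binary operations are the Minkowski sum and the convex hull of a union. Eppstein [6, Sec. 2] shows that it has at most $s$ vertices in the plane, and leaves open whether there is a polynomial bound in higher fixed dimension. Lemma 2 provides one.

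**Corollary 1** *Such a polytope in $\mathbb R^k$ has at most $s^{k\log_{3/2}(6k^2)}$ vertices.*

*Proof* Its support function is a $(\max,+)$ formula with $s$ linear leaves. We balance it in the manner of Brent [3]. If $s\ge2$, choose a subformula $g$ with between $s/3$ and $2s/3$ leaves. By distributivity, the formula equals $\max\{f+g,h\}$, where each of $f$ and $h$ is absent or has at most $2s/3$ leaves.

Given convex partitions on which $f$, $g$ and $h$ are linear, overlay them and cut each cell in two. The formula is linear on the resulting cells. By Lemma 2, this multiplies the degree by at most $6k^2$. The recursion has depth at most $\log_{3/2}s$, and each vertex needs its own cell. $\square$

## 6 Conclusion

For stage problems of fixed, sufficiently large size, the exponent of the worst-case Pareto frontier depends only on the horizon, the state dimension and the number of objectives. Its leading term counts the nodes of an $n$-ary subtree of the scenario tree, which is the largest possible core of a basis. One state variable keeps the frontier polynomial in the number of scenarios. With two, an exact frontier is out of reach in the worst case, which supports the use of approximations such as the heuristic in [4].

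Three questions remain. Our bounds differ by a constant factor in the base, and we do not know the best constant. For $n\ge2$, the coefficients in our instances have bit length exponential in $T$, so the lower bounds measure size against the dimensions of the problem and not its encoding length; we have not determined the exponent for coefficients of bounded length. Finally, our stage matrices are not network matrices, and the exponent for reservoir networks may be smaller.
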